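# Divergence and Concentration of the Natural Parameter in Infinite Dimensional Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a posterior distribution that learns a density also learns the coefficients of its logarithm. We consider the series priors of Rivoirard and Rousseau, under their condition on the prior scales, and a bounded log-density in a Besov space $\mathcal B^\gamma_{p,q}$ with $0<\gamma\le 1/2$ and $2\le p<\infty$. With a deterministic truncation level $k_n$, the posterior concentrates at the rate $k_n^{-\gamma}$ in Hellinger distance. For wavelets, the natural parameter concentrates in $\ell_2$ at the same rate. For the Fourier basis, it concentrates at the rate $k_n^{-\gamma}+k_n^{1/2-p\gamma}$ up to logarithms, and these exponents are sharp. In particular, for $p\gamma<1/2$ there is a fixed density for which the posterior is Hellinger consistent while the natural parameter tends to infinity along a subsequence. For Gaussian Fourier coefficients, a Poisson or geometric prior on the truncation level removes the phenomenon and gives the minimax $\ell_2$-rate up to logarithms.

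**Keywords:** Bayesian non-parametric, natural parameter, inconsistency, information projection, wavelet and Fourier bases, random truncation

## 1 Introduction

The general theory of posterior concentration (Ghosal et al., 2000) gives rates in the Hellinger distance. In an exponential family, however, the prior is placed on the natural parameter, and this is what posterior sampling returns. The Hellinger distance hardly notices that a density is extremely small on a short interval, so it need not control this parameter.

We observe $X^n=(X_1,\dots,X_n)$, independent with distribution $\mathbb P_0$ and density $f_0$ on $[0,1]$. Let $(\phi_\lambda)_{\lambda\ge0}$, with $\phi_0=1$, be one of the following orthonormal bases:

- the Fourier basis, $\phi_{2\nu-1}(x)=\sqrt2\sin(2\pi\nu x)$ and $\phi_{2\nu}(x)=\sqrt2\cos(2\pi\nu x)$;
- a periodized wavelet basis, ordered by resolution level, whose scaling function and mother wavelet are bounded and compactly supported.

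For $\theta\in\mathbb R^k$, identified with a sequence that vanishes after the index $k$, set
$$w_\theta=\sum_{\lambda\ge1}\theta_\lambda\phi_\lambda,\qquad c(\theta)=\log\int_0^1e^{w_\theta},\qquad f_\theta=e^{w_\theta-c(\theta)}.$$
The true natural parameter is $\theta_0=(\int\phi_\lambda\log f_0)_{\lambda\ge1}$.

For these families, Rivoirard and Rousseau (2012) proved that the Hellinger and $\ell_2$-rates agree up to logarithms when $\log f_0$ has smoothness $\gamma>1/2$. They concluded that the two bases behave alike for these losses. Their passage from one loss to the other needs the dimension times the squared Hellinger radius to be small. This fails for $\gamma\le1/2$, a range that contains discontinuous densities.

Related Hellinger rates are due to Scricciolo (2006), van der Vaart and van Zanten (2008), Arbel et al. (2013) and Shen and Ghosal (2015). The results on the log-density that we know of concern continuous $f_0$. Castillo (2014) obtains $\mathbb L_2$-bounds for Hölder smoothness above $1/2$. Naulet (2018) reaches every positive Hölder smoothness in supremum norm, with a spike-and-slab wavelet prior. Dolera et al. (2026) obtain rates in Sobolev norms when the sufficient statistic is a continuous functional of the parameter, which here again means smoothness above $1/2$. On the frequentist side, Barron and Sheu (1991) give rates for log-densities with square integrable derivatives, and Stone (1990) treats logspline models for continuous densities.

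We show that the threshold $1/2$ is a property of the model. Below it, the choice of basis and the way of truncating the series both decide whether the natural parameter is recovered. With the Fourier basis and a deterministic truncation, the posterior can settle on densities that consist locally of narrow peaks separated by very deep troughs, although $f_0$ is bounded away from $0$ and $\infty$. This is a nonlinear relative of the Steklov problem for orthogonal polynomials. The use of a fractional power of $1-z$ in our counterexample is shared with the work of Denisov (2016) on that problem.

Section 2 states the results, Section 3 proves them and Section 4 discusses their scope. The Appendix contains the proofs of the lemmas, including the construction of the counterexample.

**Notation:** Functions are $1$-periodic, and unmarked integrals are over $[0,1]$. For a point $x$ of the circle, $|x|$ is its distance to $0$. We write $u_0=\log f_0$ and $\ell_n(\theta)=\sum_i\log f_\theta(X_i)$. The span of $\phi_0,\dots,\phi_k$ is $E_k$, and $P_k$ is the orthogonal projection onto it. The Hellinger distance $h$ and the Kullback-Leibler divergence $K$ satisfy $h^2\le K$. With $\psi(t)=e^t-1-t$ and $\mu(t)=t^2\wedge|t|$, we have $\psi\ge\mu/3$, so that
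$$K(f,f')=\int f\,\psi\big(\log(f'/f)\big)\ge\frac{\inf f}{3}\int\mu\big(\log(f'/f)\big).\tag{1}$$
The information projection $\theta^{(k)}$ minimizes $K(f_0,f_\theta)$ over $\mathbb R^k$. When $u_0$ is bounded, it exists by (1), is unique, and satisfies $P_kf_{\theta^{(k)}}=P_kf_0$. A property holds *a posteriori* if its posterior probability is $1+o_{\mathbb P_0}(1)$.

## 2 Prior models and concentration rates

We use the priors of Rivoirard and Rousseau (2012), with their labels. Fix $\beta>1/2$. The prior $\pi(k)$ on the dimension is of one of two kinds.

**[Case (PH)]** For some $c_1,c_2>0$, we have $e^{-c_1kL(k)}\le\pi(k)\le e^{-c_2kL(k)}$ for all large $k$, where $L=1$ or $L=\log$.

**[Case (D)]** The dimension equals $k_n=\lfloor n^{1/(2\beta+1)}\rfloor$.

Given $k$, the variables $\tau_0^{-1/2}\lambda^\beta\theta_\lambda$, $1\le\lambda\le k$, are independent with a continuous density $g$ such that
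$$A_*e^{-\tilde c_*|x|^{p_*}}\le g(x)\le B_*e^{-c_*|x|^{p_*}},$$
all constants being positive. Gaussian and Laplace densities are included.

Throughout, $0<\gamma\le1/2$ and $2\le p<\infty$. We keep the condition that Rivoirard and Rousseau impose on the scales:
$$\frac12<\beta<\gamma+\Big(\frac12\wedge\frac1{p_*}\Big).\tag{2}$$
In particular $\beta<1$. Let $\mathcal H(\gamma,p)$ be the set of densities with $u_0\in\mathbb L_\infty\cap\mathcal B^\gamma_{p,\infty}$, that is,
$$\|u_0\|_\infty<\infty,\qquad\sup_{t\neq0}|t|^{-\gamma}\|u_0(\cdot+t)-u_0\|_p<\infty.$$
Upper bounds are stated for $\mathcal B^\gamma_{p,\infty}$ and the lower bound for $\mathcal B^\gamma_{p,1}$. They therefore apply to every $\mathcal B^\gamma_{p,q}$, including the Sobolev space $W^\gamma=\mathcal B^\gamma_{2,2}$.

**Theorem 2.1.** *Consider the case (D), assume (2), and let $f_0\in\mathcal H(\gamma,p)$. There is a constant $C$ such that the following bounds hold a posteriori. For both bases,*
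$$h^2(f_0,f_\theta)\le K(f_0,f_\theta)\le Ck_n^{-2\gamma}.\tag{3}$$
*For the wavelet basis,*
$$\|\theta-\theta_0\|_{\ell_2}\le Ck_n^{-\gamma}.\tag{4}$$
*For the Fourier basis,*
$$\|\theta-\theta_0\|_{\ell_2}\le(\log n)^C\big(k_n^{-\gamma}+k_n^{1/2-p\gamma}\big).\tag{5}$$

The first term of (5) is the truncation bias. The lacunary series $\sum_j2^{-j(\gamma+\delta)}\cos(2\pi2^jx)$, with $\delta>0$ small, show that its exponent cannot be improved. The second term dominates when $(p-1)\gamma<1/2$. Our main result is that its exponent cannot be improved either.

**Theorem 2.2.** *Consider the Fourier basis and fix a prior of the case (D) satisfying (2). Assume $(p-1)\gamma<1/2$ and let $\delta>0$. There are a density $f_0$ with $\log f_0\in\mathbb L_\infty\cap\mathcal B^\gamma_{p,1}$ and an infinite set $\mathcal K$ of integers such that*
$$\mathbb P^\pi\big\{\|\theta-\theta_0\|_{\ell_2}\ge k_n^{1/2-p\gamma-\delta}\,\big|\,X^n\big\}=1+o_{\mathbb P_0}(1)$$
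*as $n\to\infty$ with $k_n\in\mathcal K$. Moreover, $\|\theta^{(k)}-\theta_0\|_{\ell_2}\ge k^{1/2-p\gamma-\delta}$ for all $k\in\mathcal K$.*

For Sobolev smoothness, the worst-case $\ell_2$-rate is thus polynomially slower than the Hellinger rate exactly when $\gamma<1/2$. For $\gamma<1/4$ the natural parameter can diverge, while the wavelet posterior for the same $f_0$ satisfies (4).

A prior on $k$ is normally introduced in order to adapt to unknown smoothness. The next result shows that it also prevents this divergence.

**Theorem 2.3.** *Consider the Fourier basis and the case (PH), with $g$ a centered Gaussian density and $1/2<\beta<\gamma+1/2$. Assume that $\pi(k+1)\ge(k+1)^{-C_0}\pi(k)$ for some $C_0$ and all $k\geq1$, as holds for Poisson and geometric priors. If $f_0\in\mathcal H(\gamma,2)$, then for some $C$, a posteriori,*
$$\|\theta-\theta_0\|_{\ell_2}\le C\log n\,\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+1}}.$$

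This is the minimax rate up to a logarithmic factor, and the prior depends on $\gamma$ only through the constraint $\gamma>\beta-1/2$. The proof also shows that bad truncation levels are rare. In particular, the last assertion of Theorem 2.2 cannot hold for all large $k$ when $\delta$ is small.

**Corollary 2.1.** *For the Fourier basis, $f_0\in\mathcal H(\gamma,2)$ and every power of two $M\ge2$,*
$$\frac1M\sum_{M\le k<2M}\|\theta^{(k)}-\theta_0\|_{\ell_2}^2\le CM^{-2\gamma}\log M.$$

## 3 Proofs of Theorems 2.1, 2.2 and 2.3

The letters $c$ and $C$ denote positive constants that may vary. We set
$$J(\theta)=\sum_\lambda|\lambda^\beta\theta_\lambda|^{p_*},\qquad\xi_k=\sum_{\lambda=1}^k\Big(\frac1n\sum_{i=1}^n\phi_\lambda(X_i)-\int f_0\phi_\lambda\Big)\phi_\lambda.$$
Then $n^{-1}\sum_iv(X_i)=\int(f_0+\xi_k)v$ for $v\in E_k$, and $\mathbb E_0\|\xi_k\|_2^2\le\|f_0\|_\infty k/n$. Lemmas 5.1 to 5.3, which are elementary, are stated in the Appendix.

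### 3.1 Proof of Theorem 2.1

Write $k=k_n$ and $t_n=k\log n/n$. Since $\beta>1/2$, $kt_n$ tends to $0$ polynomially fast. With probability tending to one,
$$\|\xi_k\|_2^2\le t_n,\qquad\|\xi_k\|_\infty\le C\sqrt{kt_n}=o(1),\tag{6}$$
where the second bound uses (11). Apply Lemmas 5.1 and 5.2 with $f=f_0$ and with $\theta^1$ the vector $\bar\theta$ of Lemma 5.3. This gives $K(f_0,f_\theta)\le C(k^{-2\gamma}+t_n)$ a posteriori, which is (3).

For the $\ell_2$-bounds, we replace $f_0$ by a density that has the same moments and is closer to the model. The following lemma is proved in Section 5.3.

**Lemma 3.1.** *Let $f_0\in\mathcal H(\gamma,p)$. For every large $k$, there are a density $\tilde f$ and a function $u_1\in E_k$ such that $P_k\tilde f=P_kf_0$ and $\|\log\tilde f\|_\infty+\|u_1\|_\infty\le C$, and such that:*

- *for the wavelet basis, $u_1=\log\tilde f$ and $\|u_1-u_0\|_2\le Ck^{-\gamma}$;*
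- *for the Fourier basis, $\|u_1-\log\tilde f\|_2^2\le Ck^{-p\gamma}(\log k)^{5p}$ and $\|u_1-u_0\|_2\le Ck^{-\gamma}\log k$.*

Let $\theta^1$ be the vector of non-constant coefficients of $u_1$, and put $\kappa=t_n+\|u_1-\log\tilde f\|_2^2$. Lemma 5.3 gives $J(\theta^1)\le Ck$, and (12) gives $K(\tilde f,f_{\theta^1})\le C\kappa$. By Lemmas 5.1 and 5.2, $K(\tilde f,f_\theta)\le C\kappa$ a posteriori.

Put $v=\log f_\theta-u_1\in E_k$. From (1) and $\mu(s+t)\le4\mu(s)+4\mu(t)$ we get $\int\mu(v)\le C\kappa$. Hence
$$\|v\|_2^2\le C\kappa(1+\|v\|_\infty)\le C\kappa(1+\sqrt k\,\|v\|_2),$$
and therefore
$$\|\theta-\theta_0\|_{\ell_2}\le\|u_1-u_0\|_2+\|v\|_2\le\|u_1-u_0\|_2+C(\sqrt\kappa+\sqrt k\,\kappa).$$
Since $t_n=o(1/k)$, $\gamma\le1/2$ and $p\ge2$, this proves (4) and (5). ∎

### 3.2 Proof of Theorem 2.2

The counterexample is given by the following lemma, proved in Section 5.4.

**Lemma 3.2.** *Let $p\gamma<a<2\sigma-1<1$. For an integer $m$, put $N=m^\sigma$ and $S=(Nm^{-a})^\sigma$. There is a density $f_0$ with $\log f_0\in\mathbb L_\infty\cap\mathcal B^\gamma_{p,1}$ such that, in the Fourier basis and for infinitely many $m$, some $\theta^*\in\mathbb R^{2m}$ has the following properties.*

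*(a) $\|\theta^*-\theta_0\|_{\ell_2}\le SN^{-1/2}\log m$, and $|\theta^*_\lambda|\le(\lambda^{-1}+m^{-a\sigma})\log m$ for all $\lambda$.*

*(b) Every $\theta\in\mathbb R^{2m}$ with $\|\theta-\theta_0\|_{\ell_2}\le SN^{-1/2}/\log m$ satisfies*
$$K(f_0,f_\theta)-K(f_0,f_{\theta^*})\ge\frac{S}{N\log m}.$$

The assumptions of the theorem imply $p\gamma<1$. They also imply
$$p_*(\beta-p\gamma)_+<2\beta-p\gamma.$$
This is clear if $\beta\le p\gamma$ or if $p_*\le2$. Otherwise, (2) gives $p_*(\beta-p\gamma)<1-p_*(p-1)\gamma\le1-p\gamma$.

By continuity, we can choose $(a,\sigma)$ as in Lemma 3.2, close enough to $(p\gamma,1)$ that
$$p_*(\beta-a\sigma)_+<2\beta+\sigma(\sigma-a-1),\qquad\sigma(\sigma-a-\tfrac12)>\tfrac12-p\gamma-\delta.\tag{7}$$
Let $\mathcal K$ consist of the numbers $2m$, for the sufficiently large $m$ given by the lemma. By the second inequality in (7), the radius of the ball in (b) exceeds $(2m)^{1/2-p\gamma-\delta}$. The information projection lies outside this ball, which proves the last assertion.

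Now let $k_n=2m\in\mathcal K$. On the event (6), every $\theta$ in the ball satisfies
$$\frac{\ell_n(\theta^*)-\ell_n(\theta)}n\ge\frac S{N\log m}-2\sqrt{t_n}\,\frac{S\log m}{\sqrt N}\ge\frac S{2N\log m},$$
because $Nt_n\to0$ polynomially fast. On the other hand, (a) and $\beta<1$ give
$$k_n\log n+J(\theta^*)\le m^{1+p_*(\beta-a\sigma)_+}(\log m)^C.$$
Since $nS/N\asymp m^{1+2\beta+\sigma(\sigma-a-1)}$, the first inequality in (7) shows that this is $o(nS/(N\log m))$. By Lemma 5.1 with $\theta^1=\theta^*$, the ball has posterior probability at most $1/n$. ∎

### 3.3 Proof of Theorem 2.3 and Corollary 2.1

The idea is that deep troughs of $f_\theta$ can be filled at the price of few additional frequencies. Let
$$F_j(x)=\frac{\sin^2(\pi jx)}{j\sin^2(\pi x)},\qquad\zeta_{j,i}(x)=\frac1jF_j\Big(x-\frac{i+1/2}j\Big),\quad0\le i<j.$$
Here $F_j$ is the Fejér kernel. The $\zeta_{j,i}$ are nonnegative trigonometric polynomials of degree $j-1$, with sum $1$ and integrals $1/j$. Moreover $\zeta_{j,i}\ge1/3$ on $[i/j,(i+1)/j)$. Let $\mathcal Z_j$ be the set of their $2^j$ subsums. The next lemma is proved in Section 5.5.

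**Lemma 3.3.** *Let $\|u_0\|_\infty\le B$. There are positive constants $\Lambda,c_3,c_4,C$, depending only on $B$, with the following properties. Let $M$ be a power of two, and let $\theta\in\mathbb R^{2M}$ satisfy $K(f_0,f_\theta)\le\kappa\le1$ in the Fourier basis.*

*(i) If $0\le\zeta\le1$, if $f'$ is the density proportional to $\exp((1-\zeta/2)w_\theta)$, and if $f$ is a density with $e^{-B}/2\le f\le2e^B$, then*
$$\int f\log(f'/f_\theta)\ge c_3\int\zeta\,(|w_\theta|-\Lambda+1).$$

*(ii) Put $\Gamma_j(\theta)=\max_{\zeta\in\mathcal Z_j}\int\zeta(|w_\theta|-\Lambda)$. Then, with $j$ running over powers of two,*
$$\|\theta-\theta_0\|_{\ell_2}^2\le C\kappa+C\sum_{c_4/\kappa\le j\le M}\frac Mj\,\Gamma_j(\theta).$$

**Proof of the corollary.** We may assume that $M$ is large. The numbers $K_k=K(f_0,f_{\theta^{(k)}})$ decrease, and $K_M\le CM^{-2\gamma}$ by Lemma 5.3. If $w\in E_k$ and $\zeta\in\mathcal Z_j$, then $\zeta w\in E_{k+2j}$. So (i), with $f=f_0$, gives $c_3\Gamma_j(\theta^{(k)})\le K_k-K_{k+2j}$. The sum of these differences over $M\le k<2M$ is at most $2jK_M$. Summing (ii) over $k$ concludes the proof. ∎

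For the theorem, we turn this comparison into a change of variables in the posterior. Put $\epsilon_n=(\log n/n)^{\gamma/(2\gamma+1)}$. After rescaling $\tau_0$, we may take $g$ standard normal, with $p_*=2$.

**Step 1: localization.** Take $\bar\theta$ from Lemma 5.3 in dimension $\lceil\epsilon_n^{-1/\gamma}\rceil$. By Chebyshev's inequality and Lemma 5.1, with probability tending to one,
$$\int e^{\ell_n}d\pi\ge e^{-Cn\epsilon_n^2}\prod_if_0(X_i).$$
The expectation of $\int_{k>2M}e^{\ell_n}d\pi/\prod_if_0(X_i)$ is the prior probability of $\{k>2M\}$, which is at most $Ce^{-cM}$. So there is a power of two $M\asymp n\epsilon_n^2$ such that $k\le2M$ a posteriori. Since $\beta<\gamma+1/2$,
$$M^{2\beta}/n\le n^{-c}\quad\text{for large }n.\tag{8}$$

For each $x$, $\xi_{4M}(x)$ is an average of $n$ independent centered variables whose size and variance are $O(M)$. The supremum norm of $\xi_{4M}$ is at most twice its maximum modulus on a grid of $CM$ points. Bernstein's inequality therefore gives $\|\xi_{4M}\|_\infty=O_{\mathbb P_0}(\sqrt{M\log n/n})=o_{\mathbb P_0}(1)$.

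Lemmas 5.1 and 5.2 now show that, a posteriori, $(k,\theta)$ belongs to
$$\Theta_n=\{k\le2M,\ K(f_0,f_\theta)\le\kappa_n\},\qquad\kappa_n=\epsilon_n^2\log n.$$
From now on, $B=\|u_0\|_\infty$ and we work on the event $\|\xi_{4M}\|_\infty\le e^{-B}/2$.

**Step 2: a change of dimension.** Fix $k\le2M$, a power of two $j\in[c_4/\kappa_n,M]$ and $\zeta\in\mathcal Z_j$. By (8), $j\ge M^{2\beta-1}$ for large $n$. Put $\omega=1-\zeta/2$. For $\theta\in\mathbb R^k$ and $y\in\mathbb R^{2j}$, define
$$\theta'=\Psi(\theta,y)=\Big(\int\omega w_\theta\phi_\lambda\Big)_{1\le\lambda\le k+2j}+(0,y).$$
The map $\Psi$ is linear and block triangular. Its determinant is $\det(I-Z/2)$, where $Z=(\int\zeta\phi_\lambda\phi_{\lambda'})_{1\le\lambda,\lambda'\le k}$. Since $0\le Z\le I$,
$$\log\det\Psi\ge-\operatorname{tr}Z\ge-4M\int\zeta.$$

Let $(k,\theta)\in\Theta_n$ and $y\in[0,n^{-2}]^{2j}$. Write $w=w_\theta$ and $d=\|\theta-\theta_0\|_{\ell_2}$. Adding $y$ changes the log-likelihood by $O(1)$. Since $\omega w\in E_{4M}$, Lemma 3.3(i) with $f=f_0+\xi_{4M}$ gives
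$$\ell_n(\theta')-\ell_n(\theta)\ge c_3n\int\zeta(|w|-\Lambda+1)-C.$$

**Step 3: the prior ratio.** Let $\mathcal L$ be the Fourier multiplier $(2|\nu|)^{2\beta}$, and put $\mathcal E(v)=\int v\,\mathcal Lv$. As $\beta<1$, there is $C_\beta>0$ with
$$\mathcal E(v)=C_\beta\int_0^1\!\!\int_{\mathbb R}\frac{(v(x+t)-v(x))^2}{|t|^{1+2\beta}}\,dt\,dx,\qquad\mathcal Lv(x)=C_\beta\int_{\mathbb R}\frac{2v(x)-v(x+t)-v(x-t)}{|t|^{1+2\beta}}\,dt.$$
Splitting the last integral at $|t|=1/j$ and using Bernstein's inequality for polynomials gives $\|\mathcal L\zeta\|_r\le Cj^{2\beta}\|\zeta\|_r$ for $r=1,\infty$.

We use the identity behind the ground state representation (see Frank et al., 2008):
$$(\omega_1w_1-\omega_2w_2)^2=\omega_1\omega_2(w_1-w_2)^2+(\omega_1-\omega_2)(\omega_1w_1^2-\omega_2w_2^2).$$
Together with $0\le\omega\le1$ and $w^2\le C+2(w-w_{\theta_0})^2$, it yields
$$\mathcal E(\omega w)-\mathcal E(w)\le\int\omega w^2\mathcal L\omega\le Cj^{2\beta}\Big(\int\zeta+d^2\Big).$$

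For $\vartheta\in\mathbb R^{4M}$, comparing the weights $(2\nu)^{2\beta}$ and $(2\nu-1)^{2\beta}$ gives $|\mathcal E(w_\vartheta)-J(\vartheta)|\le CM^{2\beta-1}\|\vartheta\|_{\ell_2}^2$. Also $\|\omega w\|_2\le\|w\|_2\le C+d$, and adding $y$ changes $J$ by at most $C(1+d)$. Since $M^{2\beta-1}\le j\le M$, we obtain
$$J(\theta')-J(\theta)\le CM^{2\beta}\int\zeta+Cj(1+M^{2\beta-1}d^2).$$
The ratio $\pi(k+2j)/\pi(k)$ and the $2j$ new Gaussian normalizing constants together contribute a factor of at least $e^{-Cj\log n}$.

Let $q_n(k,\theta)$ be the joint posterior density, and put $R(\theta)=\log n+M^{2\beta-1}d^2$. By (8), the term $c_3n\int\zeta$ of Step 2 absorbs the other multiples of $\int\zeta$. Hence, for a constant $C_1$,
$$\log\frac{q_n(k+2j,\theta')\det\Psi}{q_n(k,\theta)}\ge c_3n\int\zeta(|w|-\Lambda)-C_1jR(\theta).\tag{9}$$

**Step 4: conclusion.** Let $\mathcal D_{j,\zeta}$ be the part of $\Theta_n$ on which the right side of (9) exceeds $6j\log n$. Integrate over $\theta$ and over $y\in[0,n^{-2}]^{2j}$. As $\Psi$ is injective,
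$$\mathbb P^\pi\{\text{dimension}=k+2j\mid X^n\}\ge n^{6j}n^{-4j}\,\mathbb P^\pi\{\mathcal D_{j,\zeta},\ \text{dimension}=k\mid X^n\}.$$
Summing over $k$ gives $\mathbb P^\pi\{\mathcal D_{j,\zeta}\mid X^n\}\le n^{-2j}$. The union of these sets has posterior probability at most $\sum_{j\ge1}(2/n^2)^j=o(1)$.

So, a posteriori, $\Gamma_j(\theta)\le CjR(\theta)/n$ for all the $j$ considered. Lemma 3.3(ii) gives
$$d^2\le C\kappa_n+C\frac{M\log^2n}n+C\frac{M^{2\beta}\log n}n\,d^2.$$
By (8), the last term can be absorbed into the left side, and $d\le C\epsilon_n\log n$. ∎

## 4 Conclusions

For bounded log-densities of low smoothness, Fourier and wavelet priors with the same Hellinger rate can behave very differently in the natural parameter. When $p\gamma<1/2$ and $\delta$ is small, the example of Theorem 2.2 has $K(f_0,f_\theta)\to0$ and $\int f_0\log^2(f_0/f_\theta)\to\infty$ a posteriori, along a subsequence. The cause lies in the information projection itself. Indeed, the proofs of Theorems 2.1 and 2.2 use the posterior only through a lower bound on $\ell_n(\theta)$. They apply equally to a maximum likelihood estimator in dimension $k_n$.

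Random truncation helps because a trough of depth $T$ in a polynomial of degree $M$ can be reduced by adding about $M/T$ frequencies. The deepest troughs are the cheapest to repair, and a prior on $k$ allows the posterior to repair them.

We have not optimized the logarithmic factors. In Theorem 2.2, the bound on $\|\log f_0\|_\infty$ depends on $\delta$, and the exact exponent under a prescribed bound is not determined. Theorem 2.3 is proved only for the Fourier basis with Gaussian coefficients, which are used in Step 3.

## 5 Appendix

### 5.1 Two results on the likelihood

The first lemma is a version of the usual lower bound on the marginal likelihood (Ghosal et al., 2000). Castillo (2008) uses such bounds to obtain lower bounds on posterior rates.

**Lemma 5.1.** *Let $\theta^1\in\mathbb R^k$, where $k=k_n$ in the case (D), and $k\le n$ is large in the case (PH). Put $T=k\log n+J(\theta^1)$. For a constant $C$ and all data,*
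$$\int e^{\ell_n}d\pi\ge e^{\ell_n(\theta^1)-CT},\qquad\mathbb P^\pi\{\ell_n(\theta)<\ell_n(\theta^1)-(C+1)T\mid X^n\}\le1/n.$$

**Proof.** On the cube $\theta^1+[0,n^{-2}]^k$, (11) gives $\|w_\theta-w_{\theta^1}\|_\infty\le C/n$, so $\ell_n(\theta)\ge\ell_n(\theta^1)-C$. The lower bounds on $g$ and $\pi(k)$ show that the cube has prior mass at least $e^{-CT}$. This proves the first inequality. The second follows from Bayes' formula. ∎

**Lemma 5.2.** *Let $f$ be a density with $\|\log f\|_\infty\le B$ and $P_kf=P_kf_0$. Assume $\|\xi_k\|_\infty\le e^{-B}/6$. If $\theta,\theta^1\in\mathbb R^k$ and $\ell_n(\theta)\ge\ell_n(\theta^1)-nt$, then*
$$K(f,f_\theta)\le3K(f,f_{\theta^1})+2t+6e^B\|\xi_k\|_2^2.$$

**Proof.** We have
$$-t\le K(f,f_{\theta^1})-K(f,f_\theta)+\int\xi_k\log(f_\theta/f)-\int\xi_k\log(f_{\theta^1}/f).$$
Treating $|s|\le1$ and $|s|>1$ separately shows that $|\xi_ks|\le\frac12f\psi(s)+\frac32e^B\xi_k^2$ for every real $s$. Apply this to both integrals. ∎

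### 5.2 Function approximation

For wavelets and $2^l-1\le k<2^{l+1}-1$, the space $E_k$ has an orthonormal basis made of the scaling functions of level $l$ and some wavelets of level $l$. The kernel of $P_k$ therefore satisfies
$$|P_k(x,y)|\le Ck\,\mathbb 1_{\{|x-y|\le C/k\}},\qquad\int P_k(x,y)\,dy=1.\tag{10}$$
For both bases $P_k(x,x)\le Ck$, whence
$$\|v\|_\infty\le C\sqrt k\,\|v\|_2,\qquad v\in E_k.\tag{11}$$
Suppose that $u\in E_k$ has non-constant coefficients $\theta$, and that $u$ and the log-density $\log f$ are bounded by a fixed constant. Since $\log\int e^u\le\int e^u-1$,
$$K(f,f_\theta)\le\int f\psi(u-\log f)\le C\|u-\log f\|_2^2.\tag{12}$$

**Lemma 5.3.** *Let $f_0\in\mathcal H(\gamma,2)$. For each $k$ there is $\bar\theta\in\mathbb R^k$ with*
$$\|\log f_{\bar\theta}\|_\infty\le C,\qquad K(f_0,f_{\bar\theta})+\|\log f_{\bar\theta}-u_0\|_2^2\le Ck^{-2\gamma}.$$
*Under (2), any $\theta\in\mathbb R^k$ with $\|\theta-\theta_0\|_{\ell_2}=O(k^{-\gamma}\log2k)$ satisfies $J(\theta)=O(k)$.*

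**Proof.** Take $\bar u=P_ku_0$ for wavelets and $\bar u=F_{\lceil k/2\rceil}*u_0$ for the Fourier basis. Then $\bar u\in E_k$ is uniformly bounded, and Minkowski's inequality gives $\|\bar u-u_0\|_2\le Ck^{-\gamma}$. Normalize $e^{\bar u}$ and use (12) and (1) to get the first assertion.

In particular, $\sum_{\lambda>l}\theta_{0\lambda}^2\le Cl^{-2\gamma}$. So the block $2^l\le\lambda<2^{l+1}$ of $\theta$ has $\ell_2$-norm $O(2^{-l\gamma}\log2k)$. By Hölder's inequality, it contributes $O(2^{lb}(\log2k)^{p_*})$ to $J(\theta)$, where $b=p_*(\beta-\gamma)+(1-p_*/2)_+$. Condition (2) gives $b<1$. ∎

### 5.3 Proof of Lemma 3.1

**Wavelet basis.** Take $\tilde f=f_{\theta^{(k)}}$ and $u_1=\log\tilde f$. It suffices to prove $\|u_1\|_\infty\le C$, since (1) and Lemma 5.3 then give $\|u_1-u_0\|_2^2\le CK(f_0,\tilde f)\le Ck^{-2\gamma}$.

We use an exponential weight, as in Agmon-type decay estimates. Fix $x_0$ and put $\omega(x)=e^{-\eta k|x-x_0|}$, with $0<\eta\le1$. For $v\in E_k$, (10) gives
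$$|P_k(\omega v)-\omega v|(x)=\Big|\int P_k(x,y)(\omega(y)-\omega(x))v(y)\,dy\Big|\le C\eta k\int_{|y-x|\le C/k}\omega|v|.\tag{13}$$

First take $v=1$ and $\eta$ a small constant, so that $\omega/2\le P_k\omega\le3\omega/2$. Since $\int\tilde fP_k\omega=\int f_0P_k\omega$, we obtain $\int\omega\tilde f\le C/k$. As $x_0$ is arbitrary, every arc of length $1/k$ has mass at most $C/k$ under $\tilde f$.

Next take $v=u_1$, with a new $\eta$. The mass bound, (13) and the pointwise inequality $t(e^t-f_0)\ge c|t|-C$ give
$$0=\int(\tilde f-f_0)P_k(\omega u_1)\ge(c-C\eta)\int\omega|u_1|-C\int\omega,$$
with constants independent of $\eta$. For a small fixed $\eta$ we get $\int\omega|u_1|\le C/k$. Finally, (10) gives $|u_1(x_0)|=|P_ku_1(x_0)|\le Ck\int\omega|u_1|\le C$.

**Fourier basis.** Put $m=\lceil k/2\rceil$, $L=\log m$ and $\bar u=F_{\lfloor m/L^2\rfloor}*u_0$. Then
$$\|\bar u\|_\infty\le\|u_0\|_\infty,\qquad\|\bar u-u_0\|_p\le CLm^{-\gamma}.$$
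The function $e^{-\bar u}$ has Lipschitz constant $O(m/L^2)$. By Jackson's theorem, there is a trigonometric polynomial $Q$ of degree less than $m$ with $\|Qe^{\bar u}-1\|_\infty\le CL^{-2}$. In particular $c\le Q\le C$.

Let $\Pi$ be the orthogonal projection onto $E_k$ in $\mathbb L_2(dx/Q)$. We claim that
$$\|\Pi v\|_\infty\le CL\|v\|_\infty.\tag{14}$$
Write $Q=|q(z)|^2$, where $z=e^{2\pi ix}$ and $q$ is a polynomial of degree less than $m$ with no zero in the closed unit disc. The orthonormal polynomial of degree $l\ge m$ for $dx/Q$ is $z^l\overline{q(z)}$; this is the Bernstein–Szegő formula (Szegő, 1975, Chapter XI).

For $k=2m$, the complexification of $E_k$ is $z^{-m}$ times the polynomials of degree at most $2m$. The Christoffel–Darboux formula (ibid.) bounds the kernel of $\Pi$ by $2\|Q\|_\infty/|e^{2\pi ix}-e^{2\pi iy}|$. By (11), the kernel is also $O(m)$. These two bounds give (14). For $k=2m-1$, one subtracts the projection onto a unit vector in the span of $z^m\bar q$ and $z^{-m}q$. These two functions are orthonormal and bounded, so (14) still holds.

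Let $U=\{|u_0-\bar u|>L^{-4}\}$. By Markov's inequality, its measure is at most $CL^{5p}m^{-p\gamma}$. Put $b=(f_0-e^{\bar u})\mathbb 1_{U^c}$, so that $\|b\|_\infty\le CL^{-4}$. On the ball $\{v\in E_k:\|v\|_\infty\le L^{-2}\}$, consider the map
$$v\mapsto\Pi\big[v-Q\{e^{\bar u}(e^v-1)-b\}\big].$$
By (14), it has Lipschitz constant $O(1/L)$ and sends $0$ to a function of norm $O(L^{-3})$. For large $m$, it therefore has a fixed point $v$.

The fixed point equation says that $r=b-e^{\bar u}(e^v-1)$ is orthogonal to $E_k$ in $\mathbb L_2(dx)$. Moreover $\|r\|_\infty=O(L^{-2})$. Set $\tilde f=f_0-r$ and $u_1=\bar u+v$. Then $\tilde f$ is a density with a uniformly bounded logarithm, $P_k\tilde f=P_kf_0$, and $\tilde f=e^{u_1}$ outside $U$. This gives the bound on $\|u_1-\log\tilde f\|_2$.

Finally, $\int rv=0$ implies $c\|v\|_2^2\le\int bv$. Hence $\|v\|_2\le C\|b\|_2\le CLm^{-\gamma}$, which gives the bound on $\|u_1-u_0\|_2$. ∎

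### 5.4 Proof of Lemma 3.2

Fix a smooth positive density $W$ and a point $x_0$. We first perturb $W$ near $x_0$ at a single frequency $m$, and then iterate. By translation we may take $x_0=0$. Until Step 5, constants may depend on $W$ unless stated otherwise.

A quantity is *negligible* if it is $O(m^{-r})$ for every $r$. A function $v$, depending on $m$, is *slow* if there is $b_0$ such that $\|v^{(r)}\|_\infty\le C_rm^{b_0}N^r$ for every $r\ge0$. Products of slow functions are slow. Since $N=m^\sigma$ with $\sigma<1$, the sum $\sum_{|\nu|\ge m}|\hat v(\nu)|$ is negligible when $v$ is slow.

**Step 1: a log-density with deep troughs.** With $z=e^{2\pi ix}$ and the principal branch of the power, put
$$A=m^{-a\sigma}(1+N^{-1}-z)^{-\sigma}=se^{i\alpha},\qquad s=|A|,\quad|\alpha|<\sigma\pi/2.$$
The function $A$ is analytic, with positive real part, on the closed unit disc. We have $s\asymp m^{-a\sigma}(N^{-1}+|x|)^{-\sigma}$ and $1\le\max s=S\le m$. As $1/2<\sigma<1$ and $p\ge2$,
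$$\|s\|_1\le Cm^{-a\sigma},\qquad\|s\|_2^2\asymp S^2/N,\qquad\|s\wedge1\|_p\le Cm^{-a/p}.\tag{15}$$
For $r\ge1$, the $r$-th derivative of $\log A$ with respect to $x$ is $O(N^r)$.

Let $I_j(s)=(2\pi)^{-1}\int_{-\pi}^\pi e^{s\cos t}\cos(jt)\,dt$ be the modified Bessel functions, and put $\rho_j=I_j/I_0$. We use the following standard facts: $\rho_1$ is increasing and less than $1$; $0\le\rho_j(s)\le(s/2)^j/j!$; and $e^{-s}I_0(s)\asymp(1+s)^{-1/2}$. We also need
$$|(s\partial_s)^r\rho_j(s)|\le C_r\qquad\text{uniformly in $j$ and $s$}.\tag{16}$$
To see this, put $Y=1-\cos t$ and write $\rho_j=\int\cos(jt)e^{-sY}dt\big/\int e^{-sY}dt$. Applying $s^r\partial_s^r$ to either integral gives a quantity bounded by
$$\int(sY)^re^{-sY}dt\le C_r\int e^{-sY/2}dt\le C_r\int e^{-sY}dt.$$
The quotient rule then gives (16).

Define
$$u=\operatorname{Re}(z^m\bar A)-\log I_0(s).$$
Then $|u|\le2s$, $e^u\le C\sqrt{1+s}$, and
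$$e^u=1+2\operatorname{Re}\sum_{j\ge1}\rho_j(s)e^{-ij\alpha}z^{jm}.\tag{17}$$
The functions $A$ and $\log W$ are slow. So is $\log I_0(s)$, because $s\partial_s\log I_0=s\rho_1$. Moreover $\bar A$ has only nonpositive frequencies. Hence $u+\log W$ differs from its projection onto $E_{2m}$ by a uniformly negligible function. Let $\theta^*$ be the vector of non-constant coefficients of this projection.

**Step 2: a bounded function with almost the same moments.** The modulus of the first harmonic in (17) approaches $1$. We reduce it by subtracting a term that the model cannot see. For a small $\eta>0$, put
$$H=\eta\,\frac{W(0)}W\,\frac{zA}{1+A},\qquad b=\rho_1(s)e^{-i\alpha}-H.$$
We claim that there are $\eta$ and $r_0<1$, *depending only on $\sigma$*, such that $|b|\le r_0$ for all large $m$.

We have $|A/(1+A)|\le s\wedge1$. Also $W(0)/W\to1$ uniformly on $|x|\le m^{-a/2}$, and $s\to0$ uniformly elsewhere. So $|H|\le2\eta$ for large $m$. Let $c_\sigma=\cos(\sigma\pi/2)$ and $s_0=4/c_\sigma$.

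Where $s<s_0$, we have $|b|\le\rho_1(s_0)+2\eta$.

Where $s\ge s_0$, we have $|x|\le Cm^{-a}$ and $|A/(1+A)-1|\le c_\sigma/4$. For large $m$ it follows that $|H/\eta-1|\le c_\sigma/2$, so $\operatorname{Re}(He^{i\alpha})\ge\eta c_\sigma/2$. Therefore
$$|b|^2=\rho_1^2-2\rho_1\operatorname{Re}(He^{i\alpha})+|H|^2\le1-\rho_1(s_0)c_\sigma\eta+4\eta^2.$$
A small $\eta$ proves the claim.

Now set
$$G=\operatorname{Re}\frac{1+bz^m}{1-bz^m}=1+2\operatorname{Re}\sum_{j\ge1}b^jz^{jm}.$$
Then $g_0\le G\le1/g_0$, where $g_0=(1-r_0)/(1+r_0)$. We show that
$$\|P_{2m}(WG-We^u)\|_2\ \text{ is negligible}.\tag{18}$$

The terms $j=1$ of the two series differ by $-2\eta W(0)\operatorname{Re}\{z^{m+1}A/(1+A)\}$. By analyticity, this function has no frequency in $[-m,m]$.

For $j\ge2$ and $|\nu|\le m$, we have $|\nu-jm|\ge jm/2$. By (16), the $r$-th derivatives of $W\rho_j(s)e^{-ij\alpha}$ and $Wb^j$ are at most $C_r(jN)^r$ and $C_r(jN)^rr_0^j$ respectively. Their Fourier coefficients at $\nu-jm$ are therefore at most $C_r(N/m)^r$ and $C_r(N/m)^rr_0^j$. This handles all the terms of $G$, and the terms $j\le2m$ of (17). For $j>2m$ we have $\rho_j(s)\le(m/2)^j/j!\le(e/4)^j$. Thus (18) holds.

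The same bounds at $\nu=0$, where they also cover $j=1$, show that $\int WG-1$ and $\int We^u-1$ are negligible. By Step 1, $\|f_{\theta^*}-We^u\|_\infty$ is negligible too.

**Step 3: rewarding the troughs.** Put $\chi=g_0\operatorname{Re}(z^m\bar A)/(2S)$, so that $|\chi|\le g_0/2$. Let $F$ be the density proportional to $W(G+\chi)$. Its normalizing constant differs negligibly from $1$, so by (18),
$$\|P_{2m}(F-f_{\theta^*}-W\chi)\|_2\ \text{ is negligible}.\tag{19}$$
The integral of a slow function against $z^{\pm m}$ or $z^{\pm2m}$ is negligible. Hence $\int W\chi w_{\theta^*}$ differs negligibly from $g_0(4S)^{-1}\int Ws^2$. With (15), this gives
$$\int W\chi w_{\theta^*}\ge cS/N,\qquad\|W\chi\|_2\le CN^{-1/2},\qquad\|W\chi\|_1\le CN^{-\sigma}=o(S/N).\tag{20}$$
The last relation uses $a<2\sigma-1$.

Put $y=\log(F/W)$. For large $m$, we have $\|y\|_\infty\le B_\sigma$, where $B_\sigma$ depends only on $\sigma$. The formulas for $b$ and $\chi$ also give
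$$|y|+|y'|/m\le C(s\wedge1).\tag{21}$$
So $y\to0$ uniformly outside any neighbourhood of $x_0$. Fix $\gamma<\gamma'<a/p$. By (15) and (21),
$$\|y\|_p+\sup_{t\ne0}|t|^{-\gamma'}\|y(\cdot+t)-y\|_p\le Cm^{\gamma'-a/p}\to0.\tag{22}$$

**Step 4: properties (a) and (b).** We show that, once $m$ is large, they hold for *every* density $f_0$ satisfying
$$\|\log f_0\|_\infty\le B_\sigma+1,\qquad\|\log f_0-\log F\|_2\le e^{-m}.\tag{23}$$
Up to a negligible term, $\|\theta^*-\theta_0\|_{\ell_2}\le\|u\|_2+\|y\|_2\le C\|s\|_2$. Also $|\theta^*_\lambda|\le C/\lambda+\sqrt2\|u\|_1$. With (15), this gives (a).

For (b), start from the identity
$$K(f_0,f_\theta)-K(f_0,f_{\theta^*})=K(f_{\theta^*},f_\theta)+\int(f_0-f_{\theta^*})(w_{\theta^*}-w_\theta).$$
By (19), (23) and (a), we may replace $f_0-f_{\theta^*}$ by $W\chi$, with an error that is uniformly negligible on the ball in (b). Since $w_{\theta_0}$ is bounded, (20) gives
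$$\int W\chi(w_{\theta^*}-w_\theta)\ge\frac{cS}N-CN^{-\sigma}-CN^{-1/2}\|\theta-\theta_0\|_{\ell_2}\ge\frac{cS}{2N}.$$
This proves (b).

**Step 5: a single density.** Choose disjoint arcs $U_i$ centered at the points $x_i=2^{-i}$, $i\ge1$. Put $W_0=1$ and $m_0=0$. Given $W_{i-1}$, let $W_i$ be the density $F$ built from $W=W_{i-1}$ at the point $x_i$, with $m=m_i>m_{i-1}$. Put $y_i=\log(W_i/W_{i-1})$. We take $m_i$ so large that:

- Step 4 applies and $\|y_i\|_\infty\le B_\sigma$;
- $|y_i|\le2^{-i}$ outside $U_i$;
- the left side of (22) for $y_i$ is at most $2^{-i}e^{-m_{i-1}}$.

Then $\sum_i|y_i|\le B_\sigma+1$ everywhere. By dominated convergence, $f_0=\exp(\sum_iy_i)$ is a density. Its logarithm is bounded and belongs to $\mathcal B^{\gamma'}_{p,\infty}\subset\mathcal B^\gamma_{p,1}$. For every $i$, it satisfies (23) with $F=W_i$ and $m=m_i$. ∎

### 5.5 Proof of Lemma 3.3

Write $w=w_\theta$ and $v=\log(f_\theta/f_0)$. By (1), $\int\mu(v)\le C\kappa$. Therefore $0\le c(\theta)=-\int\log f_\theta\le C$ and $|w-v|\le C$. For $\Lambda$ large enough,
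$$\|w\|_1\le\Lambda,\qquad\int(|w|-\Lambda)_+\le C\kappa.\tag{24}$$

**Proof of (i).** By convexity, $e^{(1-\zeta/2)w}\le(1-\zeta/2)e^w+\zeta/2$. Since $c(\theta)\ge0$, it follows that
$$\log\int e^{(1-\zeta/2)w}-c(\theta)\le\frac12\int\zeta(1-f_\theta).$$
Consequently,
$$\int f\log(f'/f_\theta)\ge\frac12\int\zeta\,\big(e^{w-c(\theta)}-1-fw\big).$$
The expression in parentheses is at least $\frac12e^{-B}|w|-C$. This gives (i) with $c_3=e^{-B}/4$ and $\Lambda$ large.

**Proof of (ii).** For a power of two $j\le M$, let $a_j(x)$ be the average of $|w|$ over the interval $[i/j,(i+1)/j)$ containing $x$. If $a_j\ge6\Lambda$ on this interval, then
$$\int\zeta_{j,i}(|w|-\Lambda)\ge\frac{a_j/3-\Lambda}j\ge\frac{a_j}{6j}.$$
Summing over these intervals gives
$$\int a_M\mathbb 1_{\{a_j\ge6\Lambda\}}=\int a_j\mathbb 1_{\{a_j\ge6\Lambda\}}\le6\Gamma_j(\theta).\tag{25}$$
By (24), $a_j\le\Lambda+Cj\kappa$. So $\{a_j\ge6\Lambda\}$ is empty when $j<c_4/\kappa$.

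Since $a_M\le M\Lambda$, the sets $\{6\Lambda M/j\le a_M<12\Lambda M/j\}$, for $j=1,2,4,\dots,M$, cover $\{a_M\ge6\Lambda\}$. On the set with index $j$, we have $a_j\ge(j/M)a_M\ge6\Lambda$. Put $a^+=a_M\mathbb 1_{\{a_M\ge6\Lambda\}}$. Then (25) yields
$$\|a^+\|_2^2\le72\Lambda\sum_{c_4/\kappa\le j\le M}\frac Mj\,\Gamma_j(\theta).$$

The polynomial $w$ has degree at most $M$, so $w=(2F_{2M}-F_M)*w$. This kernel is bounded in modulus by $C\Omega$, where $\Omega(x)=M(1+M|x|)^{-2}$. The function $\Omega$ has bounded integral and varies by a bounded factor on intervals of length $1/M$. Hence
$$|w|\le C\,\Omega*a_M\le C+C\,\Omega*a^+.$$
Since $|w-v|\le C$, it follows that $v^2\le C\mu(v)+C(\Omega*a^+)^2$. By Young's inequality,
$$\|\theta-\theta_0\|_{\ell_2}^2\le\|v\|_2^2\le C\kappa+C\|a^+\|_2^2,$$
which proves (ii). ∎
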